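\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}
\newtheorem{lem}{Lemma}
\newtheorem{teo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\pref}{\mathit{pref}}
\newcommand{\suff}{\mathit{suff}}
\newcommand{\sig}{\mathit{sig}}
\newcommand{\suc}{\mathit{suc}}
\newcommand{\cmin}{\mathit{min}}
\newcommand{\cmax}{\mathit{max}}
\newcommand{\EFsim}{\mathit{EFsim}}
\newcommand{\btw}{\mathsf{btw}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\occ}{\mathsf{occ}}
\newcommand{\safe}{\mathsf{safe}}

\title{On Finding a Consistent First-Order Sentence of Minimal Quantifier Rank over Successor Strings in Linear Time}
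\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rocha, Martins and Ferreira considered the task of separating positive from negative example strings by a first-order sentence of minimal quantifier rank. The vocabulary has a successor relation, a unary predicate for each symbol, and constants for the two endpoints. Their time bound is $O(n^7)$ for a sample of total length $n$. We give a deterministic algorithm with the optimal running time $O(n)$. It works on the word RAM, for every alphabet of integers bounded by a polynomial in $n$. The sentence is written out in full and has $O(n)$ symbols. In particular, the least number of rounds in which the Spoiler wins the Ehrenfeucht--Fra\"iss\'e game on two distinct successor strings can be computed in linear time. The main tool is a signature of linear size that describes a string at all quantifier ranks at once.
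\end{abstract}

\section{Introduction}

We are given finitely many strings, each labeled positive or negative, and we want a first-order sentence that explains the labels with as little nesting of quantifiers as possible. Table~\ref{tab} shows a small instance.

\begin{table}[h]
\centering
\caption{A sample of four strings.}\label{tab}
\begin{tabular}{ll}
\hline
String & Class\\
\hline
$w_1=aaaaacaaaaa$ & positive\\
$w_2=aaaaacaaaaacaaaaa$ & negative\\
$w_3=aaaaaaa$ & negative\\
$w_4=caaaa$ & positive\\
\hline
\end{tabular}
\end{table}

The positive strings in the table are those with exactly one $c$. If $P_c(x)$ means that position $x$ carries $c$, this is expressed by
\[
\exists x\,\bigl(P_c(x)\wedge\forall y\,(P_c(y)\to y=x)\bigr).
\]
This sentence has quantifier rank two. Rank one is not enough to tell $w_1$ from $w_2$, even with a successor relation and constants for the first and last positions.

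Kaiser \cite{Kaiser} solved the corresponding problem for arbitrary finite relational structures in exponential time. Rocha, Martins and Ferreira \cite{RMF18} treated successor string structures and obtained the bound $O(n^7)$, where $n$ is the total length of the sample. Their sentence contains one subformula for each pair of a positive and a negative string. In later work \cite{RMF20} they studied the number of clauses in a disjunctive normal form, which leads to an NP-complete problem. For minimal quantifier rank, $O(n^7)$ is the best bound that we know to have been stated.

The algorithm of \cite{RMF18} rests on the analysis of Ehrenfeucht--Fra\"iss\'e games (EF games) on strings by Montanari, Policriti and Vitacolonna \cite{MPV}. They showed that the winner is determined by lengths, prefixes and suffixes, together with the multiplicity and the scattering of substrings of length $2^q-1$. This gives the least rank that distinguishes \emph{two} strings in time $O(n^2\log n)$, as reported in \cite{RMF18}. (We have not been able to consult their later technical report \cite{MPV09}.)

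We solve the whole problem in deterministic time $O(n)$, on the word RAM and for symbols that are integers bounded by a polynomial in $n$. If the sample has $m$ strings and the minimal rank is $r_S$, the sentence has $O(\min\{n,m2^{r_S}\})$ symbols, with no sharing of subformulas (Theorems~\ref{teoCons}, \ref{teoRank} and~\ref{teoTime}). The time bound is optimal already for two binary strings. The size bound $O(n)$ is optimal when the alphabet may grow with the sample. Linear time also suffices when a given number of misclassified strings is allowed.

Three difficulties have to be overcome. First, a string of length $n$ may have $\Theta(n\log n)$ distinct substrings with lengths of the form $2^q-1$. We show that $O(n)$ suitably chosen substrings carry all the information. Second, the scattering of a substring comes from a greedy process that may run along a long chain of nearby occurrences. It resembles the maximum number of non-overlapping occurrences, which is computed for all substrings in time $O(n\log n)$ in \cite{BLOP}. We show that substrings with long chains can be ignored, because their multiplicities are already settled by a shorter game. For the remaining ones, the scattering is obtained in constant amortized time. Third, we cannot afford to look at all pairs of strings. We encode each string by a sequence, its signature, sort the signatures, and use at most one formula for each pair of neighbors.

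Several ingredients are borrowed. The Duplicator's strategy in Section~\ref{sec2} is that of \cite{MPV}, and the halving formulas in Section~\ref{sec3} are those of \cite{RMF18}. Our special substrings are a variant of the extended special factors of \cite{CCP}. Reading distinguishing formulas off a sequence of splits is a familiar idea from bisimulation checking \cite{Cleaveland}.

The problem can be viewed as grammatical inference, since first-order logic with successor defines the locally threshold testable languages \cite{Thomas}. For piecewise testable languages, the analogue of the two-string case is to find the largest $k$ for which two strings are Simon $k$-congruent. Gawrychowski et al.\ \cite{GKKMS} solved this in linear time by different methods. Grohe, L\"oding and Ritzert \cite{GLR} also learn formulas over strings, but their examples are positions of one string.

Section~\ref{sec2} fixes the notation and proves what we need about EF games. Section~\ref{sec3} introduces signatures and the formulas that distinguish them. Section~\ref{sec4} presents the algorithm with an example, proves it correct, and bounds its running time. Section~\ref{sec5} lists some open questions.

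\section{Strings and EF Games}\label{sec2}

We write $w[i]$ for the $i$th symbol of a string $w$ over an alphabet $\Sigma$. For $i\notin\{1,\dots,|w|\}$, we let $w[i]$ be a blank outside $\Sigma$. Substrings are contiguous, and $\epsilon$ is the empty string. The prefix and the suffix of length $k$ are $\pref_k(w)$ and $\suff_k(w)$; both equal $w$ if $|w|<k$.

A nonempty string $w$ is identified with its \emph{successor string structure}. This has domain $\{1,\dots,|w|\}$, the successor relation $\suc$, a unary predicate $P_c$ for each $c\in\Sigma$, and constants $\cmin=1$ and $\cmax=|w|$. The letters $u,v,w$ always denote nonempty strings. The \emph{rank} of a formula is its maximal nesting depth of quantifiers. Its \emph{size} is its number of symbols, where each variable and each predicate counts as one symbol. We write $\top$ for $\cmin=\cmin$ and $\bot$ for $\neg\top$. We write $u\equiv_r v$ if $u$ and $v$ satisfy the same sentences of rank at most $r$. For $u\neq v$, the least $r$ with $u\not\equiv_r v$ is denoted by $\EFsim(u,v)$.

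A \emph{sample} $S=(P,N)$ is a pair of disjoint finite sets of nonempty strings, not both empty. It has $m$ strings of total length $n$. A sentence is \emph{consistent} with $S$ if it is true throughout $P$ and false throughout $N$. The least rank of such a sentence is $r_S$. Algorithms run on a word RAM with words of $\Theta(\log n)$ bits, and symbols are nonnegative integers bounded by a polynomial in $n$. This covers every fixed alphabet.

A \emph{configuration} on $u$ and $v$ is a pair $(\bar a,\bar b)$ of equally long tuples of positions of $u$ and of $v$, with $(a_1,b_1)=(1,1)$ and $(a_2,b_2)=(|u|,|v|)$. The EF game starts from the configuration that has only these two pairs. In each round the Spoiler selects a position in one string, the Duplicator selects one in the other, and the new pair is appended. The Duplicator wins if the final map $a_i\mapsto b_i$ is a partial isomorphism.

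\begin{teo}[Ehrenfeucht, see \cite{EF}]\label{teoEF}
The Duplicator has a winning strategy in the $r$-round game on $u$ and $v$ if and only if $u\equiv_r v$.
\end{teo}

The \emph{$r$-border} of $w$ is the triple
\[
B_r(w)=\bigl(\min\{|w|,2^r+2\},\ \pref_{2^r}(w),\ \suff_{2^r}(w)\bigr).
\]
Let $R(w)$ be the least $r\ge0$ with $|w|\le2^r+1$, so that $2^{R(w)}\le2|w|$. Suppose that $B_r(u)=B_r(v)$. If $r\ge R(v)$, then $u=v$. If $r<R(v)$, then $|u|,|v|\ge2^r+2$, and so $r<R(u)$ too.

A string has \emph{level} $q\ge1$ if its length is $2^q-1$. An occurrence of a nonempty string in $w$ is \emph{free} if it avoids the first two and the last two positions of $w$. For a string of level $q$, this says that the center of the occurrence has distance more than $2^{q-1}$ from both $1$ and $|w|$, as in \cite{MPV,RMF18}.

\begin{defi}[Multiplicity and Scattering]
Let $\alpha\in\Sigma^*$ have level $q$. Its multiplicity $\gamma(\alpha,w)$ is the number of its free occurrences in $w$. Its scattering $\sigma(\alpha,w)$ is the least number of intervals $[i,i+2^q]$ that cover the centers of these occurrences.
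\end{defi}

Starting positions may be used in place of centers. The scattering is computed by \emph{greedy marking}: mark the last remaining occurrence, remove all occurrences at distance at most $2^q$ from it, and repeat. The marks are more than $2^q$ apart, and the intervals that end at the marks form a cover. Hence there are exactly $\sigma(\alpha,w)$ marks.

\begin{exam}
In Table~\ref{tab}, the free occurrences of $a$ in $w_1$ are at positions $3,4,5,7,8,9$. Greedy marking selects $9$ and $5$. So $\gamma(a,w_1)=6$ and $\sigma(a,w_1)=2$.
\end{exam}

We need a version of the strategy of \cite{MPV} that can be stopped before the last round, so we include the proof.

\begin{defi}[Safety and Agreement]
For $q\ge0$, a configuration $(\bar a,\bar b)$ is $q$-safe if, for all $i,j$,
\begin{itemize}
\item[(S1)] $a_i-a_j=b_i-b_j$ whenever $|a_i-a_j|\le2^q$ or $|b_i-b_j|\le2^q$;
\item[(S2)] $u[a_i+d]=v[b_i+d]$ whenever $|d|<2^q$.
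\end{itemize}
The strings $u$ and $v$ $r$-agree on a string $\alpha\in\Sigma^*$ of level $q\le r$ if
\[
\gamma(\alpha,u)=\gamma(\alpha,v)\qquad\text{or}\qquad\min\{\sigma(\alpha,u),\sigma(\alpha,v)\}>r-q.
\]
\end{defi}

A $0$-safe configuration is a partial isomorphism. The initial configuration is $r$-safe exactly when $B_r(u)=B_r(v)$. In a $q$-safe configuration with $q\ge1$, a position of $u$ is \emph{covered} if it has distance at most $2^{q-1}$ from some $a_i$, and likewise for $v$. The two endpoints never cover the center of a free occurrence of level $q$.

\begin{lem}\label{lemCopy}
Let $(\bar a,\bar b)$ be $q$-safe, with $q\ge1$. There is a bijection $f$ from the covered positions of $u$ to those of $v$ such that appending any pair $(a,f(a))$ gives a $(q-1)$-safe configuration. For each $\alpha$ of level $q$, the strings $u$ and $v$ have equally many covered centers of free occurrences of $\alpha$.
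\end{lem}

\begin{proof}
Put $h=2^{q-1}$ and $f(a_i+d)=b_i+d$ for $|d|\le h$. If $a_i+d=a_j+d'$ with $|d|,|d'|\le h$, then $|a_i-a_j|\le2^q$, so (S1) shows that $f$ is well defined. By (S2), $f$ sends positions to positions. Exchanging $u$ and $v$ gives its inverse.

Let $a=a_i+d$ with $|d|\le h$. If $|a-a_j|\le h$ or $|f(a)-b_j|\le h$, then $a-a_j=f(a)-b_j$ by the definition of $f$ or of its inverse. If $|d'|<h$, then $|d+d'|<2^q$, so $u[a+d']=v[f(a)+d']$. The extended configuration is therefore $(q-1)$-safe. In particular, $a$ and $f(a)$ are surrounded by the same $2^q-1$ symbols, and one is within distance $h$ of an endpoint exactly when the other is. This proves the last assertion.
\end{proof}

\begin{lem}\label{lemGame}
Let $0\le q\le r$. Suppose that $B_r(u)=B_r(v)$ and that $u$ and $v$ $r$-agree on all strings of levels $q+1,\dots,r$. Then the Duplicator can ensure a $q$-safe configuration after $r-q$ rounds. In particular, if $q=0$, then $u\equiv_r v$.
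\end{lem}

\begin{proof}
The initial configuration is $r$-safe. Suppose that the configuration after $r-p$ rounds is $p$-safe, where $p>q$. By symmetry, assume that the Spoiler selects $a$ in $u$. If $a$ is covered, the Duplicator answers with $f(a)$ from Lemma~\ref{lemCopy}.

Otherwise $a$ is the center of a free occurrence of some $\alpha$ of level $p$. We claim that $v$ also has an uncovered center $b$ of a free occurrence of $\alpha$. If the multiplicities are equal, this follows from Lemma~\ref{lemCopy}. If they are not, then $\sigma(\alpha,v)>r-p$, so the $r-p$ positions selected in $v$ cannot cover all centers. Appending $(a,b)$ gives a $(p-1)$-safe configuration. The last assertion follows from Theorem~\ref{teoEF}.
\end{proof}

\section{Signatures and Distinguishability Formulas}\label{sec3}

We first select the substrings that go into the signature of a string. We then attach a sentence to each entry of the signature.

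For $|w|\ge4$, put $\tilde w=\#\,w[3]\cdots w[|w|-2]\,\$$, where $\#$ and $\$$ are two new symbols. The free occurrences in $w$ of a nonempty string over $\Sigma$ correspond to its occurrences in $\tilde w$. Let $F_\ell(w)$ be the set of substrings of $\tilde w$ of length at most $\ell$. Our first family of substrings describes these sets compactly.

\begin{defi}[Special Substrings]
A substring of $\tilde w$, possibly empty, is branching if two different symbols follow it in $\tilde w$. A substring $\alpha\in\Sigma^*$ of $\tilde w$ is special in $w$ if $|\alpha|=1$, or if $\alpha=c\eta c'$ for symbols $c,c'$ and a branching $\eta$.
\end{defi}

\begin{lem}\label{lemSpecial}
Let $1\le r<R(v)$, $B_r(u)=B_r(v)$ and $1\le\ell<2^r$.
\begin{enumerate}
\item Suppose that $F_{\ell-1}(u)=F_{\ell-1}(v)$ and that $\alpha$ is special in $v$, with $|\alpha|=\ell$. Then $\alpha$ is special in $u$ if and only if it occurs in $\tilde u$.
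\item If $u$ and $v$ have the same special strings of length at most $\ell$, then $F_\ell(u)=F_\ell(v)$.
\end{enumerate}
\end{lem}

\begin{proof}
Part 1 holds because $F_{\ell-1}$ determines which strings of length $\ell-2$ are branching.

For part 2 we may assume $F_{\ell-1}(u)=F_{\ell-1}(v)$, by induction from $F_0=\{\epsilon\}$. Suppose that some $\alpha$ of length $\ell$ occurs in $\tilde u$ but not in $\tilde v$; the other case is symmetric. As $|u|,|v|\ge2^r+2$ and the $r$-borders coincide, $\tilde u$ and $\tilde v$ have the same prefix and the same suffix of length $\ell$. So $\alpha\in\Sigma^*$.

It suffices to show that $\alpha$ is special in $u$, since it is not special in $v$. This is clear if $\ell=1$. Otherwise write $\alpha=c\eta c'$. The string $c\eta$ occurs in $\tilde v$, and there it is followed by a symbol $c''\neq c'$. Then $\eta c''\in F_{\ell-1}(v)=F_{\ell-1}(u)$, so $\eta$ is branching in $\tilde u$.
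\end{proof}

The second family consists of the substrings that have to be counted. For $1\le|\alpha|<2^p$, let $E_p(\alpha,w)$ be the set of substrings of $\tilde w$ that begin with $\alpha$ and either have level $p$, or are shorter and end in $\$$. This set is determined by $F_{2^p-1}(w)$. Each occurrence of $\alpha$ in $\tilde w$ begins an occurrence of exactly one member of $E_p(\alpha,w)$.

\begin{defi}[Essential Substrings]
Let $\alpha\in\Sigma^*$ have level $q$ and occur in $\tilde w$. If $q\ge2$, let $\alpha^-$ be its prefix of level $q-1$. A chain is a sequence $i_0<\dots<i_t$ of starting positions of $\alpha$ in $\tilde w$ in which consecutive terms differ by at most $2^q$. We say that $\alpha$ is
\begin{itemize}
\item forced in $w$, if $q\ge2$ and $E_{q+1}(\alpha^-,w)$ consists of one string, and that string has level $q+1$;
\item chained in $w$, if it has a chain with $i_t-i_0\ge10\cdot2^q$;
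\item essential in $w$, if it is neither forced nor chained.
\end{itemize}
\end{defi}

Whether $\alpha$ is forced depends only on $F_{2^{q+1}-1}(w)$. A minimal chain with $i_t-i_0\ge10\cdot2^q$ has $i_t-i_0<11\cdot2^q$, so its occurrences lie in a substring shorter than $12\cdot2^q$. Hence whether $\alpha$ is chained depends only on $F_{2^{q+4}-1}(w)$.

\begin{lem}\label{lemForced}
Let $\alpha$ have level $q$.
\begin{enumerate}
\item If $\alpha$ is forced in $w$, then $\gamma(\alpha^-,w)=\gamma(\alpha,w)$ and $\sigma(\alpha^-,w)=\sigma(\alpha,w)$.
\item If $\alpha$ is chained in $w$, then $\sigma(\alpha,w)\ge6$. Moreover, $\sigma(\beta,w)\le\sigma(\alpha,w)-5$ for every $\beta\in\Sigma^*$ of level $q+4$ that begins with $\alpha$.
\end{enumerate}
\end{lem}

\begin{proof}
For part 1, let $\beta$ be the only member of $E_{q+1}(\alpha^-,w)$. It begins with $\alpha$, so $\alpha^-$, $\alpha$ and $\beta$ have the same starting positions in $\tilde w$. Suppose that two of these are at distance $d$, with $0<d\le2^q$. Since $d+|\alpha^-|\le|\beta|$, the string $\beta$ contains $\alpha^-$ at offset $d$. Then every occurrence of $\alpha^-$ is followed by another one $d$ positions later, which is impossible for the last one. So the starting positions are more than $2^q$ apart, and both scatterings equal the common multiplicity.

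For part 2, take a chain with $i_t-i_0\ge10\cdot2^q$. Put $j_0=i_0$. For $k=0,\dots,4$, let $j_{k+1}$ be the first term of the chain greater than $j_k+2^q$. Inductively $j_k\le i_0+2k\cdot2^q$, so this term exists and is at most $j_k+2\cdot2^q$. The six positions $j_0,\dots,j_5$ lie in six different intervals of an optimal cover of the starting positions of $\alpha$. These six intervals fit in one interval of diameter $12\cdot2^q\le2^{q+4}$. Thus $\sigma(\alpha,w)-5$ intervals of diameter $2^{q+4}$ cover the starting positions of $\alpha$, which include those of $\beta$.
\end{proof}

The second part is the key point: going up four levels costs four rounds and saves five. As a result, inessential strings carry no new information.

\begin{lem}\label{lemRedundant}
Let $|u|,|v|\ge4$ and $F_{2^r-1}(u)=F_{2^r-1}(v)$. Let $\alpha$ have level $q$, with $1\le\sigma(\alpha,u)\le r-q$, and suppose that $\alpha$ is not essential in $u$. Then $\alpha$ is not essential in $v$. If, in addition, $u$ and $v$ $(r-1)$-agree on all strings of level at most $r-1$, then $\gamma(\alpha,u)=\gamma(\alpha,v)$.
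\end{lem}

\begin{proof}
First, let $\alpha$ be forced in $u$. Since $q+1\le r$, it is forced in $v$. By Lemma~\ref{lemForced}, $\sigma(\alpha^-,u)\le(r-1)-(q-1)$. Agreement on $\alpha^-$ then gives
\[
\gamma(\alpha,u)=\gamma(\alpha^-,u)=\gamma(\alpha^-,v)=\gamma(\alpha,v).
\]

Next, let $\alpha$ be chained in $u$. Then $r\ge q+6$ by Lemma~\ref{lemForced}. So $\alpha$ is chained in $v$, and $E_{q+4}(\alpha,u)=E_{q+4}(\alpha,v)$. A member of this set that ends in $\$$ occurs once in $\tilde u$ and once in $\tilde v$. Any other member $\beta$ is in $\Sigma^*$, has level $q+4$, and satisfies
\[
\sigma(\beta,u)\le r-q-5=(r-1)-(q+4).
\]
Agreement on $\beta$ gives $\gamma(\beta,u)=\gamma(\beta,v)$. Summing over all members yields $\gamma(\alpha,u)=\gamma(\alpha,v)$.
\end{proof}

\begin{defi}[Signature]
The entries of $w$ are the following tuples:
\begin{itemize}
\item a border entry $(r,0,B_r(w))$ for each $r$ with $0\le r\le R(w)$;
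\item a substring entry $(r,1,|\alpha|,\alpha)$ for each special $\alpha$, where $2^{r-1}\le|\alpha|<2^r$, provided that $r<R(w)$;
\item a counting entry $(r,2,\sigma(\alpha,w),\alpha,\gamma(\alpha,w))$ for each essential $\alpha$, where $q$ is the level of $\alpha$ and $r=q+\sigma(\alpha,w)$, provided that $r<R(w)$.
\end{itemize}
The first component of an entry is its rank. Entries, and the strings inside them, are compared lexicographically. The signature $\sig(w)$ is the increasing sequence of the entries of $w$.
\end{defi}

A string of length at most three has only border entries. Counting entries of equal rank appear in order of decreasing level, which will matter in Lemma~\ref{lemTest}. The last entry of $\sig(w)$ is the border entry of rank $R(w)$, and it determines $w$. So the signature of one string is never a prefix of the signature of another.

\begin{lem}\label{lemComplete}
Let $0\le q\le r$. Suppose that $u$ and $v$ have the same entries of rank at most $r$, except possibly for counting entries of rank $r$ whose string has level at most $q$. Then $B_r(u)=B_r(v)$, and $u$ and $v$ $r$-agree on all strings of levels $q+1,\dots,r$. In particular, if $u$ and $v$ have the same entries of rank at most $r$, then $u\equiv_r v$.
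\end{lem}

\begin{proof}
We use induction on $r$. If $r\ge R(v)$, then $u$ has the last entry of $v$, and $u=v$. So assume $r<R(v)$. The border entry of rank $r$ gives $B_r(u)=B_r(v)$, and hence $r<R(u)$. For $r=0$ nothing else is claimed.

Let $r\ge1$. Lemma~\ref{lemSpecial} gives $F_{2^r-1}(u)=F_{2^r-1}(v)$. By induction, $u$ and $v$ $(r-1)$-agree on all strings of level at most $r-1$. Take $\alpha$ of level $p$ with $q<p\le r$. If both scatterings exceed $r-p$, we are done. By symmetry, assume $\sigma(\alpha,u)\le r-p$. We show that the multiplicities are equal.

If $\alpha$ does not occur in $\tilde u$, it does not occur in $\tilde v$. If $\alpha$ is essential in $u$, it has a counting entry of rank at most $r$. Since $p>q$, this is also an entry of $v$, and it records the multiplicity. In the remaining case Lemma~\ref{lemRedundant} applies.

The last assertion is the case $q=0$, combined with Lemma~\ref{lemGame}.
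\end{proof}

We turn to formulas. Write each nonempty string $\alpha$ as $\eta c\zeta$, where $c$ is a symbol and $|\eta|=\lfloor|\alpha|/2\rfloor$. For terms $t,t'$ and a fresh variable $y$, define
\begin{align*}
\btw_\epsilon(t,t')&:=\suc(t,t'),&
\btw_\alpha(t,t')&:=\exists y\,\bigl(P_c(y)\wedge\btw_\eta(t,y)\wedge\btw_\zeta(y,t')\bigr),\\
\rgt_\epsilon(t)&:=\top,&
\rgt_\alpha(t)&:=\exists y\,\bigl(P_c(y)\wedge\btw_\eta(t,y)\wedge\rgt_\zeta(y)\bigr).
\end{align*}
Define $\lft_\alpha(t)$ symmetrically to $\rgt_\alpha(t)$. The three formulas say that $\alpha$ fills the gap from $t$ to $t'$, that it comes directly after $t$, and that it comes directly before $t$. They have size $O(|\alpha|+1)$, and rank at most $q$ when $|\alpha|<2^q$.

For $k\ge1$, deleting the unary atoms from $\btw_\alpha$ with $|\alpha|=k-1$ gives a formula $\dist_{=k}(t,t')$ for $t'-t=k$. Replacing in it each atom $\suc(y,y')$ by $y=y'\vee\suc(y,y')$ gives a formula $\dist_{\le k}(t,t')$ for $0\le t'-t\le k$. Both have size $O(k)$, and rank at most $q$ when $k\le2^q$. We let $\dist_{=0}(t,t')$ be $t=t'$. The formula
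\[
\occ_\alpha(y):=\lft_\eta(y)\wedge P_c(y)\wedge\rgt_\zeta(y)\wedge\neg\dist_{\le|\eta|+1}(\cmin,y)\wedge\neg\dist_{\le|\zeta|+1}(y,\cmax)
\]
says that $\alpha$ has a free occurrence whose middle symbol $c$ is at $y$. Its rank is at most $q-1$ when $|\alpha|<2^q$.

Safety is definable as well. Let $\bar b=(1,|v|,b_3,\dots,b_{s+2})$ be positions of $v$, and let $t_1,\dots,t_{s+2}$ be the terms $\cmin,\cmax,x_1,\dots,x_s$. The formula $\safe^q_{v,\bar b}(x_1,\dots,x_s)$ is the conjunction of the following:
\begin{itemize}
\item for all $i\ne j$, the formula $\dist_{=b_j-b_i}(t_i,t_j)$ if $0\le b_j-b_i\le2^q$, and $\neg\dist_{\le2^q}(t_i,t_j)$ otherwise;
\item for all $i$, the formula $\lft_\eta(t_i)\wedge P_{v[b_i]}(t_i)\wedge\rgt_\zeta(t_i)$, where $\eta$ and $\zeta$ are the longest strings of length less than $2^q$ directly before and directly after $b_i$ in $v$.
\end{itemize}
The first group expresses (S1). It fixes all distances of at most $2^q$ to the endpoints, and hence the blanks in (S2). The second group expresses the rest of (S2). So $u\models\safe^q_{v,\bar b}(a_3,\dots,a_{s+2})$ exactly when $(\bar a,\bar b)$ is $q$-safe. This formula has rank at most $q$ and size $O((s+2)^22^q)$.

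\begin{defi}[Distinguishability Formula of an Entry]
Let $e$ be an entry of $v$ of rank $r$. The sentence $\theta_{v,e}$ is defined as follows.
\begin{itemize}
\item If $e$ is a border entry, then $\theta_{v,e}:=\safe^r_{v,(1,|v|)}$.
\item If $e$ is the substring entry of $\alpha$, then $\theta_{v,e}:=\exists y\,\occ_\alpha(y)$.
\item Let $e$ be the counting entry of $\alpha$, of level $q$, and put $s=\sigma(\alpha,v)=r-q$ and $h=2^{q-1}$. Let $b_3,\dots,b_{s+2}$ be the $s$ greedily marked centers of $\alpha$ in $v$, each decreased by $h$. Then
\[
\theta_{v,e}:=\exists x_1\cdots\exists x_s\Bigl(\safe^q_{v,\bar b}(\bar x)\wedge\forall y\Bigl(\occ_\alpha(y)\to\bigvee_{i=1}^s\bigl(\dist_{\le h}(x_i,y)\vee\dist_{\le h}(y,x_i)\bigr)\Bigr)\Bigr).
\]
\end{itemize}
\end{defi}

In the last case, $b_3,\dots,b_{s+2}$ are positions of $v$ because the marked occurrences are free. They cover all centers of free occurrences of $\alpha$ in $v$.

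\begin{lem}\label{lemSize}
If $e$ has rank $r$, then $\theta_{v,e}$ has rank at most $r$ and size $O(2^r)$. It can be written down in time $O(|v|)$.
\end{lem}

\begin{proof}
The bounds on rank and size follow from those above. For a counting entry we use $s+q=r$ and $(s+2)^2=O(2^s)$. The marked centers are found by linear-time pattern matching in $v$. Finally, $2^r\le2^{R(v)}\le2|v|$.
\end{proof}

The next lemma allows one sentence to separate two whole groups of strings.

\begin{lem}\label{lemTest}
Let $e$ be an entry of $v$, and suppose that $u$ and $v$ have the same entries smaller than $e$. Then $u\models\theta_{v,e}$ if and only if $e$ is an entry of $u$.
\end{lem}

\begin{proof}
Let $r$ be the rank of $e$. If $e$ is a border entry, then $\theta_{v,e}$ says that $B_r(u)=B_r(v)$. This equality implies $u=v$ or $r<R(u)$, so it holds exactly when $e$ is an entry of $u$.

In the other two cases $1\le r<R(v)$, and the border entry of rank $r$ is shared. So $B_r(u)=B_r(v)$ and $r<R(u)$.

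Let $e$ be the substring entry of $\alpha$. The special strings shorter than $\alpha$ are the same in $u$ and $v$, so $F_{|\alpha|-1}(u)=F_{|\alpha|-1}(v)$ by Lemma~\ref{lemSpecial}. By the same lemma, $\alpha$ is special in $u$ exactly when it occurs in $\tilde u$, and this is what $\theta_{v,e}$ says.

Finally, let $e$ be the counting entry of $\alpha$, of level $q$, and put $s=r-q$. All substring entries of rank at most $r$ are shared, so $F_{2^r-1}(u)=F_{2^r-1}(v)$. Counting entries of rank $r$ and level greater than $q$ are smaller than $e$, so Lemma~\ref{lemComplete} applies with this $q$.

Suppose that $e$ is an entry of $u$. Let the Spoiler select $b_3,\dots,b_{s+2}$ in $v$. By Lemma~\ref{lemGame}, the Duplicator reaches a $q$-safe configuration $(\bar a,\bar b)$. By Lemma~\ref{lemCopy}, the number of covered centers of free occurrences of $\alpha$ in $u$ is $\gamma(\alpha,v)$, which equals $\gamma(\alpha,u)$. So all of them are covered, and $a_3,\dots,a_{s+2}$ witness $u\models\theta_{v,e}$.

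Conversely, suppose that $u\models\theta_{v,e}$. The witnesses give a $q$-safe configuration in which all centers of free occurrences of $\alpha$ are covered, in both strings. Lemma~\ref{lemCopy} gives $\gamma(\alpha,u)=\gamma(\alpha,v)$, and we also have $1\le\sigma(\alpha,u)\le s$. Since $\alpha$ is essential in $v$, Lemma~\ref{lemRedundant} shows that it is essential in $u$. So $u$ has a counting entry for $\alpha$ of rank at most $r$. If its rank were less than $r$, it would be an entry of $v$, whose only counting entry for $\alpha$ is $e$. Hence $\sigma(\alpha,u)=s$, and this entry is $e$.
\end{proof}

\section{The Algorithm and Its Analysis}\label{sec4}

Algorithm~\ref{alg} sorts the sample by signature. It then splits the sample at the first entry where the signatures differ, and goes on splitting until each part contains only positive or only negative strings.

\begin{algorithm}
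\caption{}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} a sample $S=(P,N)$
\State compute $\sig(w)$ for each $w\in P\cup N$
\State sort the strings by the lexicographic order of their signatures
\State \textbf{return} $\varphi_S:=\textsc{Build}(P\cup N)$
\Statex
\Function{Build}{$W$}
\If{$W\subseteq P$} \textbf{return} $\top$ \EndIf
\If{$W\subseteq N$} \textbf{return} $\bot$ \EndIf
\State $\pi\gets$ the longest common prefix of the signatures of the strings in $W$
\State $e\gets$ the least entry that directly follows $\pi$ in one of these signatures
\State $W'\gets\{w\in W\mid\sig(w)\text{ begins with }\pi e\}$
\State $v\gets$ the last string of $W'$ in the sorted order
\State \textbf{return} $(\theta_{v,e}\wedge\textsc{Build}(W'))\vee(\neg\theta_{v,e}\wedge\textsc{Build}(W\setminus W'))$
\EndFunction
\end{algorithmic}
\end{algorithm}

Since no signature is a prefix of another, $e$ exists and both $W'$ and $W\setminus W'$ are nonempty. Since signatures are increasing, all strings of $W$ have the same entries smaller than $e$, and $W'$ consists of those that have the entry $e$.

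\begin{exam}
Take the sample of Table~\ref{tab}, with $a<c$. The sorted order is $w_1,w_2,w_3,w_4$. The border entry $e_1=(0,0,(3,a,a))$ separates $w_1,w_2,w_3$ from $w_4$. The substring entry $e_2=(1,1,1,c)$ separates $w_1,w_2$ from $w_3$. The strings $w_1$ and $w_2$ have the same $2$-border and the same set $F_3$. Their signatures first differ at the counting entry $e_3=(2,2,1,c,1)$ of $w_1$. The output has rank two and is equivalent to
\[
\neg\theta_{w_3,e_1}\vee(\theta_{w_2,e_2}\wedge\theta_{w_1,e_3}).
\]
\end{exam}

We prove consistency, then minimality of the rank, and then the bounds on time and size.

\begin{teo}\label{teoCons}
For every sample $S$, the output $\varphi_S$ of Algorithm~\ref{alg} is consistent with $S$.
\end{teo}

\begin{proof}
We show by induction on $|W|$ that $\textsc{Build}(W)$ is true on $W\cap P$ and false on $W\cap N$. This is clear when $W\subseteq P$ or $W\subseteq N$. Otherwise, Lemma~\ref{lemTest} shows that $\theta_{v,e}$ is true on $W'$ and false on $W\setminus W'$. On each string of $W$, the sentence therefore has the value of the recursive call that contains this string.
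\end{proof}

\begin{teo}\label{teoRank}
The rank of $\varphi_S$ is $r_S$, the minimum among all first-order sentences over successor string structures that are consistent with $S$.
\end{teo}

\begin{proof}
Consider a call that splits $W$ at an entry $e$ of rank $r\ge1$. All strings of $W$ have the same entries of rank at most $r-1$, so they are $\equiv_{r-1}$-equivalent by Lemma~\ref{lemComplete}. As $W$ meets both $P$ and $N$, we get $r\le r_S$. By Lemma~\ref{lemSize}, $\varphi_S$ is a Boolean combination of sentences of rank at most $r_S$. By Theorem~\ref{teoCons}, its rank cannot be smaller.
\end{proof}

For the running time we use standard deterministic tools. Radix sort orders sequences of integers of magnitude $O(n)$ and total length $O(n)$ lexicographically in time $O(n)$ \cite{AHU}. The suffix tree of a string of length $L$ over $\{1,\dots,L\}$, with its suffix links, can be built in time $O(L)$ \cite{Farach}. It yields the suffix array and the lengths of the common prefixes of neighboring suffixes. Range minima can be found in constant time after linear preprocessing \cite{BF}. Any $O(n)$ union and find operations on adjacent intervals of $\{1,\dots,n\}$ take total time $O(n)$ \cite{GT}. We also need internal pattern matching, in the deterministic form given in the journal version of \cite{KRRW}.

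\begin{teo}[Kociumaka, Radoszewski, Rytter and Wale\'n \cite{KRRW}]\label{teoIPM}
A string of length $L$ over $\{1,\dots,L\}$ can be preprocessed deterministically in time $O(L)$ so that the following query takes constant time. Given substrings $\alpha$ and $\beta$ by their endpoints, with $|\beta|<2|\alpha|$, return the starting positions of the occurrences of $\alpha$ in $\beta$, as one arithmetic progression.
\end{teo}

\begin{lem}\label{lemEntries}
A string $w$ has $O(|w|)$ entries. If its symbols lie in $\{1,\dots,|w|\}$, the entries can be listed in time $O(|w|)$, with each string inside an entry given by the endpoints of an occurrence.
\end{lem}

\begin{proof}
The border entries are immediate, so assume $|w|\ge4$. Put $L=|\tilde w|$. Build the suffix tree of $\tilde w$ and the data structure of Theorem~\ref{teoIPM}. We identify each node with the string it spells. The internal nodes are the branching strings, and the $L$ leaves are the nonempty suffixes. The strings \emph{on the edge} from $\zeta_1$ to its child $\zeta_2$ are the prefixes of $\zeta_2$ longer than $\zeta_1$. They all have the same starting positions. For each edge we store the number of these positions and one of them. At the end we drop the substring and counting entries of rank at least $R(w)$.

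\emph{Special strings.} For a substring $\eta$ of $\tilde w$, let $d(\eta)$ be the number of different symbols that follow it. Since the tree has $L$ leaves, $\sum_\eta\max\{d(\eta)-1,0\}=L-1$. By reversal, the same holds for preceding symbols. So there are fewer than $L$ branching strings $\eta$, fewer than $2L$ substrings $c\eta$ with $\eta$ branching, and fewer than $3L$ substrings $c\eta c'$ with $\eta$ branching.

To list the latter, take an edge from $\zeta_1$ to $\zeta_2$, and let $\zeta_2'$ be the node obtained by deleting the first symbol of $\zeta_2$. The strings $c\eta c'$ on this edge with $\eta$ branching correspond to the proper ancestors $\eta$ of $\zeta_2'$ with $|\eta|+2>|\zeta_1|$. Walking up from $\zeta_2'$ finds them in constant time per edge and per string. We discard those that contain $\#$ or $\$$, and add the symbols of $\Sigma$ that occur in $\tilde w$.

\emph{Candidates for essential strings.} A substring $\alpha\in\Sigma^*$ of level $q$ is forced exactly when its edge also carries strings of levels $q-1$ and $q+1$. So the strings that are not forced are those whose level is the least or the greatest on their edge. We call them candidates. There are $O(L)$ candidates, and a table of logarithms finds them in constant time per edge. For each candidate we must decide whether it is chained and, if it is not, compute its scattering.

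\emph{Extensions of the candidates.} Let $\alpha$ be a candidate of level $q$. Search the tree from the lower end of its edge, stopping at leaves and at nodes of length at least $2^{q+4}-1$. The stopping nodes correspond to the members of $E_{q+4}(\alpha,w)$. For each member we obtain its number of occurrences and one starting position.

The cost of this search is proportional to one plus the number of children of the nodes that are expanded. An expanded node $\zeta$ begins with $\alpha$ and satisfies $2^q\le|\zeta|+1<2^{q+4}$. For a given $\zeta$ this allows at most four values of $q$, and each value determines $\alpha$. All the searches together therefore take time $O(L)$ and produce $O(L)$ members.

\emph{Constant time for each extension.} Let $\beta\in E_{q+4}(\alpha,w)$ start at position $i$ of $\tilde w$. Let $I$ be the set of starting positions of $\alpha$ in $[i,i+11\cdot2^q]$. These occurrences lie inside the occurrence of $\beta$, because $\beta$ either has length $2^{q+4}-1$ or reaches the end of $\tilde w$. Hence the set of offsets $I-i$ depends only on $\beta$. Cut the range into at most $23$ blocks of at most $|\alpha|$ starting positions. By Theorem~\ref{teoIPM}, we get $I$ in constant time as at most $23$ arithmetic progressions, each of diameter less than $2^q$.

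From the gaps between these progressions we find the largest $j\in I$ that is joined to $i$ by a chain. If $j\ge i+10\cdot2^q$, then $\alpha$ is chained. Conversely, if $\alpha$ is chained, take a minimal chain with $i_t-i_0\ge10\cdot2^q$. The inequality then holds for the member of $E_{q+4}(\alpha,w)$ that starts at $i_0$.

Suppose now that $\alpha$ is not chained. Then $j+2^q<i+11\cdot2^q$, so by the choice of $j$ no occurrence of $\alpha$ starts in $(j,j+2^q]$. Greedy marking therefore marks $j$, whatever happens further to the right. Continuing it from $j$, we learn within at most ten steps whether $i$ is marked. Each step is a predecessor search in a constant number of progressions. The answer depends only on $I-i$, so it is the same for all occurrences of $\beta$. Thus $\sigma(\alpha,w)$ is the total number of occurrences of those members $\beta$ whose start is marked.
\end{proof}

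\begin{teo}\label{teoTime}
Let $S$ be a sample of $m$ strings of total length $n$, whose symbols are integers bounded by a polynomial in $n$. On the word RAM, Algorithm~\ref{alg} can be implemented in deterministic time $O(n)$. The sentence $\varphi_S$ has size $O(\min\{n,m2^{r_S}\})$.
\end{teo}

\begin{proof}
By radix sort we rename the symbols into $\{1,\dots,n\}$, preserving their order. One more radix sort gives a copy of each $w$ over $\{1,\dots,|w|\}$. Applying Lemma~\ref{lemEntries} to these copies lists all entries in time $O(n)$, since endpoints of occurrences are not affected by the renaming.

Next we replace the strings inside the entries by integers. A comparison of two entries only ever compares strings of equal length. Form the suffix array of the concatenation of the sample. The suffixes that begin with a given string of length $\ell$ form a maximal interval in which neighbors share a prefix of length at least $\ell$. We name the string by the left end of this interval. For strings of equal length, the names are ordered as the strings are. To compute them, let $\ell$ decrease from $n$ to $1$. At each step, merge the neighbors whose longest common prefix has length $\ell$, and then look up the strings of length $\ell$. Interval union--find does this in time $O(n)$.

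Each entry is now a tuple of at most five integers of magnitude $O(n)$. We sort all entries by radix sort and number the distinct ones in order. This gives the signatures as integer sequences of total length $O(n)$, which we sort in turn. Let $w_1,\dots,w_m$ be the resulting order. Direct comparison gives, in total time $O(n)$, the length $h_j$ of the longest common prefix of $\sig(w_j)$ and $\sig(w_{j+1})$ for every $j<m$.

Each argument $W$ of \textsc{Build} is an interval $\{w_i,\dots,w_k\}$. Prefix sums of the labels decide in constant time whether $W\subseteq P$ or $W\subseteq N$. If neither holds, let $j$ be the leftmost index at which $h_i,\dots,h_{k-1}$ attain their minimum. Then $W'=\{w_i,\dots,w_j\}$, $v=w_j$, and $e$ is entry number $h_j+1$ of $\sig(w_j)$. One range minimum query finds $j$.

The boundary between $w_j$ and $w_{j+1}$ is cut at most once. So there are at most $m-1$ splits, and each string serves as $v$ at most once. A split writes $\theta_{v,e}$ twice and a constant number of other symbols. By Lemma~\ref{lemSize}, writing $\varphi_S$ from left to right takes time $O(\sum_j|w_j|)=O(n)$, which also bounds its size. By the proof of Theorem~\ref{teoRank}, each entry used has rank at most $r_S$. So the size is $O(m2^{r_S})$ as well.
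\end{proof}

Neither linear bound can be lowered in general.

\begin{prop}
Every deterministic algorithm that finds a consistent sentence of minimal rank needs time $\Omega(n)$, even on samples of two binary strings. If the alphabet is unbounded, there are samples for which every consistent sentence has size at least $n/2$.
\end{prop}

\begin{proof}
Let $P=\{a^k\}$ and $N=\{aabaaa\}$, with $k\ge7$. The sentence $\neg\exists x\,P_b(x)$ is consistent, so the output has rank at most one. Suppose that the algorithm does not read some position in $\{3,\dots,k-2\}$ of $a^k$. Writing $b$ there leaves the output unchanged. But the new positive string is $\equiv_1$-equivalent to $aabaaa$ by Lemma~\ref{lemGame}, so the output is wrong for the new sample.

For the second assertion, take $n$ different one-symbol strings, half of them positive. A sentence that omits the predicates of one positive and one negative symbol has the same value on these two strings.
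\end{proof}

Signatures describe all ranks at once. This settles the two-string problem of \cite{MPV} in linear time, and it lets us tolerate errors in the labels.

\begin{cor}
Under the assumptions of Theorem~\ref{teoTime}, the following can be computed in linear time:
\begin{enumerate}
\item $\EFsim(u,v)$, for two distinct strings $u$ and $v$;
\item for a sample $S$ and an integer $k\ge0$, a sentence of minimal rank among those that misclassify at most $k$ strings of $S$.
\end{enumerate}
\end{cor}

\begin{proof}
By Lemmas~\ref{lemComplete}, \ref{lemSize} and~\ref{lemTest}, $\EFsim(u,v)$ is the rank of the least entry that belongs to exactly one of $u$ and $v$. This proves part 1.

It also shows that $u\equiv_r v$ exactly when $u$ and $v$ have the same entries of rank at most $r$. The $\equiv_r$-classes of the sample are therefore intervals of the sorted order. They are obtained by cutting at each $j$ with $\EFsim(w_j,w_{j+1})\le r$. A sentence of rank at most $r$ is constant on each class $C$, so it makes at least $\sum_C\min\{|C\cap P|,|C\cap N|\}$ errors. We compute this sum for all $r\le\max_jR(w_j)$ in linear time, by merging neighboring intervals in decreasing order of $\EFsim(w_j,w_{j+1})$. Take the least $r$ for which the sum is at most $k$, give each class its majority label, and run Algorithm~\ref{alg}. Strings with different new labels are $\equiv_r$-inequivalent, so every split uses an entry of rank at most $r$. The output thus has rank at most $r$ and makes at most $k$ errors.
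\end{proof}

\section{Conclusions and Future Work}\label{sec5}

Over successor string structures, a consistent first-order sentence of minimal quantifier rank can be found in deterministic linear time on the word RAM, for polynomially bounded integer alphabets. This lowers the bound $O(n^7)$ of \cite{RMF18} to the optimal $O(n)$, and the sentence has linear size. The improvement comes from the redundancy in the winning conditions of \cite{MPV}. Only linearly many substrings have to be counted, and their scatterings can be computed from short contexts.

Our sentence has minimal rank, but it need not be the shortest one of that rank. The lower bound on size uses a growing alphabet, and we do not know whether size $o(n)$ is always attainable at minimal rank over a fixed alphabet. Our arguments also depend on the locality of the successor relation. They do not address the questions raised in \cite{RMF18} for strings with a linear order and for monadic second-order logic.

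\end{document}
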